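# Can Harsher Penalties Replace Fact-checkers? The Fake News Game on a Sparsely Policed Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial game of fake news of Jones, Pauls and Fu, static fact-checkers of density $p$ impose a penalty $g$ on neighbors who share fake news. In a well-mixed population, a penalty of order $1/p$ makes real news win. We ask how far severity can replace coverage on the square lattice, with synchronous updating and sparse random fact-checkers, as the population size $N$ grows. For sufficiently strong selection we find the answer up to constant factors. Real news survives for a time exponential in $N$ when $g$ is above order $p^{-3/2}$, and disappears in quasi-polynomial time below that order. It fixates in the giant component of spreaders when $g$ is above order $p^{-3}$, and fake news fixates below that order. No penalty stops fake news from first holding a large majority for an exponentially long time. Thus the strategy that dominates the pseudo-steady state can be the one that goes extinct. The two sufficient conditions for real news hold at every positive selection strength. For large $g$, placing fact-checkers in triples makes real news fixate at a density of order $1/g$.

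## Significance Statement

When fact-checkers are scarce, it is tempting to make each fact-check hurt more. We prove that on a large, sparsely policed lattice under strong selection, this works poorly. Two fact-checkers cannot shelter real news however severe they are, while three can. The rarity of such triples determines both the penalty that keeps real news alive and the much larger penalty that makes it the eventual winner.

## 1 Background

Jones, Pauls and Fu [1] model news sharing as a coordination game on a network, in which fixed fact-checkers reward real news and punish fake news. Their simulations settle into a long-lived *pseudo-steady state*, with the minority strategy confined to echo chambers. They measure success in two ways: by the majority in this state, and by fixation probabilities under weak selection. In both their well-mixed calculation and their weak-selection formula, the penalty enters only through its product with the fact-checker density. This is the classical exchange between severity and probability of punishment [2]. We ask whether that exchange survives on their lattice, and whether the long-lived majority predicts which strategy fixates.

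Much of the theory of death-birth updating concerns weak selection in a uniform environment [3, 4]. The closest rigorous work beyond weak selection is Ref. [5], which treats a continuous-time lattice model without fact-checkers. It proves that a strategy wins if its payoff against itself is large enough, and it proves coexistence for certain anti-coordination games with long-range interactions. For coordination games, the usual expectation is that space selects a single winner [6]. Refs. [7, 8] study competition with random local preferences by simulation and heuristic arguments.

Our methods owe most to work on the contact process in a random environment [9, 10, 11]. Ref. [11] explains the principle that a site which stays infected for time $e^{g}$ can pass the infection over a distance of order $g$. Our extinction proof adapts the multiscale strategy of Ref. [10]. Our survival proofs use a contour argument in the style of Refs. [12, 13]; see Ref. [14] for exponential survival of the contact process on general graphs of bounded degree.

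Those results do not apply directly here. Neither strategy appears spontaneously, fact-checkers obstruct both strategies, and the long-lived sites have to be identified from the game itself. To our knowledge, the two thresholds below and the reversal between majority and fixation are new.

## 2 Methods & Model

The population is the $n\times n$ square lattice with periodic boundary, so $N=n^2$ and everyone has four neighbors. Each site is independently a fact-checker ($C$) with probability $p$. The other sites are *spreaders*. They initially share real news ($A$) or fake news ($B$) according to independent fair coins. The payoff matrix is

$$
\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & 1 & 0 & 1\\
B & 0 & d & -g\\
C & 0 & 0 & 0
\end{array}
\qquad d\ge 2,\quad g\ge 0 .
$$

Ref. [1] mainly uses $d=2$ and $g=4$. An individual's payoff $\pi$ is summed over its four neighbors, and its fitness is $e^{\beta\pi}$, where $\beta>0$ is the selection strength.

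We use the synchronous rule from the simulations in [1]. At each step, every spreader copies a neighboring spreader chosen with probability proportional to fitness. A spreader with no such neighbor keeps its strategy.

Fact-checkers cut off a few small groups of spreaders, which evolve independently of everyone else. We therefore study the largest connected component $\Gamma$ of spreaders, which contains all but a fraction $O(p)$ of the sites. Let $A_t$ be the set of $A$ players in $\Gamma$ at time $t$. Real news *fixates* if $A_t=\Gamma$ for some $t$, and fake news fixates if $A_t=\emptyset$ for some $t$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, with $\beta,d,p,g$ fixed. The positive constants $c$, $K$ and $p_0$ depend only on $\beta$ and $d$.

## 3 Results

### 3.1 Echo Chambers and Critical Penalties

In a well-mixed population with the spreaders evenly divided, $A$ earns $(1+p)/2$ per interaction and $B$ earns $d(1-p)/2-gp$. Real news therefore wins when

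$$
p>\frac{d-1}{d+1+2g}.
$$

For $d=2$ and $g=4$ this is the threshold $1/11$ of [1]. For small $p$, the required penalty has order $1/p$.

On the lattice, call a spreader *watched* if it has a fact-checker as a neighbor. A *refuge* is a translate of the following pattern, with spreaders at $(0,0),(1,0)$ and fact-checkers at $(-1,1),(2,1),(0,-1)$.

```
C w w C
w A A w
. C w .
```

The refuge is *occupied* when its two central sites play $A$. Every spreader adjacent to this pair (marked `w`) is watched, so an occupied refuge lasts for a time of order at least $e^{\beta g}$. Refuges can also reoccupy one another, which leads to our first result.

**Theorem 1.** *Let $\beta>0$, $d\ge2$ and $0<p\le p_0$.*

*(a) If $g\ge Kp^{-3/2}$, then w.h.p. $|A_t|\ge cp^3N$ for all $t\le \exp(cgp^3N)$.*

*(b) If $g\ge Kp^{-3}$, then w.h.p. real news fixates.*

When $\beta d$ is large, both exponents are exact.

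**Theorem 2.** *There is an absolute constant $K_0$ such that the following hold when $d\ge2$, $\beta d\ge K_0$ and $0<p\le p_0$.*

*(a) For every $g\ge0$, w.h.p. at least $4N/5$ members of $\Gamma$ share fake news at all times $K\le t\le e^{cN}$.*

*(b) If $g\le cp^{-3}$, then w.h.p. fake news fixates.*

*(c) If $g\le cp^{-3/2}$, then w.h.p. fake news fixates by time $\exp((\log N)^{300})$.*

The hypothesis covers the payoff $d=2$ of [1] at large $\beta$, and also any fixed $\beta$ with large $d$. Under it there are three regimes, where $\ll$ means smaller by a suitable constant factor.

| Penalty | Long-lived state | Strategy that fixates |
|---|---|---|
| $g\ll p^{-3/2}$ | fake news only | fake news |
| $p^{-3/2}\ll g\ll p^{-3}$ | coexistence, fake news in the majority | fake news |
| $p^{-3}\ll g$ | coexistence, fake news in the majority | real news |

The proofs are in the Supplementary Information. The intuition is as follows. Refuges have density of order $p^3$, so their spacing has order $p^{-3/2}$. During its lifetime, a refuge sends real news over a distance of order $g$. Comparing these two lengths gives the first threshold.

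Above that threshold, either strategy can disappear only through a lattice-wide fluctuation. Emptying all the refuges has probability $\exp(-\Theta(gp^3N))$, while converting all the fake news sharers has probability $\exp(-\Theta(N))$. Comparing these gives the second threshold. Most of the work lies in showing that real news has no better way to survive, either near pairs of fact-checkers or in rare, densely policed regions.

### 3.2 Targeted Fact-checking

All lattice sites are equally central, so Ref. [1] studies targeting only on other networks. The positions of fact-checkers relative to one another still matter.

**Theorem 3.** *Let $\beta>0$, $d\ge2$ and $g\ge K$. For large $N$ there is a placement of at most $KN/g$ fact-checkers for which the spreaders form a connected set and w.h.p. real news fixates.*

The placement is a regular array of refuges, and it recovers the well-mixed order $1/g$. When $\beta d\ge K_0$ and $g$ is large, Theorem 2(b) shows that random placement needs density at least $cg^{-1/3}$ for the same outcome. Deliberate placement then saves a factor of order at least $g^{2/3}$.

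## 4 Discussion and Conclusion

Under the hypotheses of Theorem 2, the value of a harsh penalty depends on the goal. Keeping real news alive takes a fact-checker density of order $g^{-2/3}$. Making it fixate takes a density of order $g^{-1/3}$. Giving it the majority in the pseudo-steady state takes a density bounded away from zero, whatever the penalty. In particular, a fixation probability close to one can describe a population that shares mostly fake news for an exponentially long time.

These results are asymptotic, and they locate the thresholds only up to constant factors. Our constants do not reach the parameters simulated in [1]. We have not proved Theorem 2 for $\beta=0.5$ and $d=2$; the size of $\beta d$ is used only through Lemma 4 below. We also leave open the asynchronous rule, and whether the order $1/g$ in Theorem 3 is optimal among all placements.

## References

1. M. I. Jones, S. D. Pauls, F. Fu. Spatial games of fake news. arXiv:2206.04118, 2022. Journal version: Containing misinformation: Modeling spatial games of fake news. *PNAS Nexus*, 2024.
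2. G. S. Becker. Crime and punishment: An economic approach. *J. Political Economy* 76, 1968.
3. H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441, 2006.
4. J. T. Cox, R. Durrett, E. A. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque* 349, 2013.
5. S. Evilsizor, N. Lanchier. Evolutionary games on the lattice: death-birth updating process. *Electron. J. Probab.* 21, 2016.
6. R. Durrett, S. Levin. The importance of being discrete (and spatial). *Theor. Popul. Biol.* 46, 1994.
7. S. Pigolotti, M. Cencini. Coexistence and invasibility in a two-species competition model with habitat-preference. *J. Theor. Biol.* 265, 2010.
8. H. Barghathi, T. Vojta. Random fields at a nonequilibrium phase transition. *Phys. Rev. Lett.* 109, 2012.
9. T. M. Liggett. The survival of one-dimensional contact processes in random environments. *Ann. Probab.* 20, 1992.
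10. A. Klein. Extinction of contact and percolation processes in a random environment. *Ann. Probab.* 22, 1994.
11. L. Ménard, A. Singh. Percolation by cumulative merging and phase transition for the contact process on random graphs. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.
12. A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, Dekker, 1980.
13. R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* 12, 1984.
14. T. Mountford, J.-C. Mourrat, D. Valesin, Q. Yao. Exponential extinction time of the contact process on finite graphs. *Stochastic Process. Appl.* 126, 2016.
15. Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141, 2013.
16. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

---

# Supplementary Information

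## S1 Notation and Basic Estimates

Distances are in the $\ell^\infty$ norm unless stated otherwise, and $Q(x,r)$ is the square of radius $r$ about $x$. Sites at distance one are *$*$-adjacent*. *Tiles of side $\ell$* are obtained by cutting each coordinate into intervals of length $\ell$ or $\ell+1$. The constants $c,K$ may change from line to line. Estimates on the dynamics are conditional on the positions of the fact-checkers.

We toss an initial coin at every site and then set all spreaders outside $\Gamma$ to $B$. This does not affect $\Gamma$.

Let $U(x,t)$ be independent uniform variables on $[0,1]$. A site $x\in\Gamma$ plays $B$ at time $t+1$ exactly when

$$
U(x,t)\le q_x=\frac{F_B}{F_A+F_B},
$$

where $F_A$ and $F_B$ are the total fitnesses of its $A$ and $B$ neighbors. Changing any player from $A$ to $B$ can only raise $F_B$ and lower $F_A$. The process is therefore *monotone*: shrinking the set of $A$ players, or lowering the variables $U$, shrinks that set at all later times.

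Put $\delta=e^{-4\beta d}/4$. An $A$ player has fitness between $1$ and $e^{4\beta}$, which gives the following facts.

- **(P1)** A site can play a strategy only if it or a neighbor played it one step earlier. A site with four $B$ neighbors plays $B$ next.
- **(P2)** If $x$ has an $A$ neighbor, then $1-q_x\ge\delta$. If it has a $B$ neighbor, then $q_x\ge\delta e^{-3\beta g}$.
- **(P3)** If $x$ and a neighbor play $A$, and all $B$ neighbors of $x$ are watched, then $q_x\le3e^{\beta(3d-g)}$.
- **(P4)** Suppose $x$ has an unwatched $B$ neighbor $y$. If $y$ has at least two $B$ neighbors, then $q_x\ge1/4$. If $y$ has four, then $q_x\ge1-3e^{-2\beta d}$.

The first lemma is a standard Peierls estimate.

**Lemma 1.** *Fix $k$. Suppose each vertex of an $m\times m$ torus is closed with probability at most $\theta$, and sets at distance greater than $k$ are independent. If $\theta>0$ is small enough in terms of $k$, then w.h.p. as $m\to\infty$ one open component contains all but $O_k(\theta m^2)$ vertices.*

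*Proof.* A given vertex lies in a closed $*$-connected set of size $s$ with probability at most $e^{O(s)}\theta^{\lceil s/(2k+1)^2\rceil}$. So w.h.p. no closed $*$-cluster has more than $\log m$ vertices. The exterior $*$-boundary of such a cluster is open and connected [15]. Hence the vertices neither in nor enclosed by a cluster lie in one open component.

A cluster of size $s$ contains or encloses at most $s^2$ vertices. The sum of $s^2$ over clusters of size at most $\log m$ has mean $O_k(\theta m^2)$ and variance at most $m^2(\log m)^{O(1)}$. Apply Chebyshev's inequality. ∎

In particular, $|\Gamma|\ge(1-Kp)N\ge N/2$ w.h.p., and we assume this from now on.

**Lemma 2.** *Suppose two adjacent sites of $\Gamma$ play the same strategy, and let $S$ be the set of sites of $\Gamma$ playing the other one. The first strategy fixates within $5|S|$ steps with probability at least $\delta^{10|S|}$ if it is $A$, and at least $(\delta e^{-3\beta g})^{10|S|}$ if it is $B$. Such an adjacent pair exists whenever $5|S|<|\Gamma|$.*

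*Proof.* Let $V_0$ consist of the sites of $\Gamma$ that play the first strategy and have a neighbor that does. Let $V_t$ be the set within graph distance $t$ of $V_0$ in $\Gamma$. Every site of $V_{t+1}$ has a neighbor in $V_t$.

Suppose $V_t$ plays the first strategy at time $t$. Use (P2) to force that strategy at each site of $V_{t+1}$ that lies outside $V_t$ or has a spreader neighbor outside $V_t$. The rest of $V_{t+1}$ keeps it by (P1). Only sites in or adjacent to $S$ are ever forced, each at most twice. There are at most $5|S|$ such sites, and all other sites of $\Gamma$ belong to $V_0$. ∎

The next lemma will be applied to both strategies. Let $H$ be a connected graph with $M\ge2$ vertices and maximum degree at most four. Each pair $(v,i)$, with $v\in H$ and *level* $i\ge0$, is *wet* or *dry*, and may be *faulty*. We assume two rules:

- A non-faulty pair $(v,0)$ is wet.
- A non-faulty pair $(v,i)$ is wet if $v$ or a neighbor of $v$ is wet at level $i-1$.

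**Lemma 3.** *Let $\theta\le\theta_0:=8^{-80}$ and $I\ge1$. Suppose any $s$ given pairs are all faulty with probability at most $\theta_0^s$, and at most $\theta^s$ if none is at level $0$.*

*(a) The probability that some level $i\le I$ has more than $M/10$ dry vertices is at most*
$$4M2^{-M}+4MI(4\theta^{1/80})^M .$$

*(b) For $i\ge M$ and $k\ge1$ there are events $D(v,k,i)$, of probability at most $2^{1-k}$ and determined by the faults at levels $i-M+1,\dots,i$, with the following property. On an event $\Omega_I$ of probability at least $1-8MI2^{-M}$, whenever $M\le i\le I$ and all vertices within graph distance $k$ of $v$ are dry at level $i$, the event $D(v,k,i)$ occurs.*

*Proof.* Walking around a spanning tree gives a closed tour $v_0,\dots,v_{m-1}$, with $m=2M-2$, that visits each vertex between one and four times. On the cylinder $(\mathbb Z/m)\times\{0,1,\dots\}$, allow the left steps $(j,i)\to(j-1,i\pm1)$. Allow the right step $(j,i)\to(j+1,i)$ when $(v_j,i)$ is faulty.

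If $(v_j,i)$ is dry, there is a walk from $(j,i)$ to $(j+1,i)$ with net horizontal displacement $1$, staying in levels at most $i$. For a faulty pair this is a single step. Otherwise $i\ge1$, and $v_{j-1},v_j,v_{j+1}$ are dry at level $i-1$. Step to $(j-1,i-1)$, reach $(j+2,i-1)$ by induction on $i$, and step to $(j+1,i)$.

For (a), go once around the cylinder at a level with more than $M/10$ dry vertices. Use the walks above at dry positions and an extra *free* right step at wet positions. There are at most $0.95m$ free steps. This closed walk decomposes into simple cycles whose displacements are multiples of $m$, so one cycle has displacement at least $m$.

If that cycle has $s\ge m$ steps, at least $(s+m)/2-0.95m\ge s/20$ of them are right steps from faulty points. These involve at least $s/80$ distinct faulty pairs. From a given root there are at most $4^s$ sequences of step types. Root the cycle at level $0$ if it visits that level, and sum over roots and over $s\ge M$.

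For (b), call a walk a *contour* if its displacement is positive and its steps start from distinct points. More than half of its steps go right. So a contour with $s$ steps starts from a given point with probability at most $3^s\theta_0^{s/8}\le2^{-s}$. Let $\Omega_I$ be the event that no contour with at least $M$ steps starts at a level at most $I$.

Fix $j$ with $v_j=v$. Let $D(v,k,i)$ be the event that a contour with $k\le s<M$ steps starts at $(j,i)$ and stays in levels at most $i$. Concatenate the walks for positions $j,\dots,j+k-1$ and erase loops. On $\Omega_I$ no erased loop has positive displacement. What remains is therefore a contour of displacement at least $k$, and it has fewer than $M$ steps. ∎

We check the hypothesis of Lemma 3 in the usual way. Suppose each fault has probability at most $\eta$ and shares its underlying independent variables with fewer than $\kappa$ others. Then $s$ given faults all occur with probability at most $\eta^{s/\kappa}$.

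## S2 Echo Chamber Longevity and the Fixation of Real News

Fix $k_0$ with $(3/4)^{k_0}\le\theta_0/2$. Call a tile *good* if it contains $k_0$ disjoint refuges and no $*$-connected set of four fact-checkers lies within distance $10$ of it.

**Proposition.** *Let $\ell\ge100$ be fixed. Suppose there are at most $N/10$ fact-checkers, and a connected family $H$ of good tiles of side $\ell$ includes at least $9/10$ of all tiles. If $g\ge K\ell$, then w.h.p. at least $cN/\ell^2$ disjoint refuges in $\Gamma$ are occupied at every time $t\le\exp(cgN/\ell^2)$. If $g\ge K\ell^2$, then w.h.p. real news fixates.*

*Proof.* Any two spreaders in equal or adjacent tiles of $H$ are joined by a path of $O(\ell)$ spreaders. To see this, take a shortest lattice path and bypass each $*$-cluster of fact-checkers along its boundary. These clusters have at most three sites and enclose nothing. The spreaders in $H$ are thus connected to one another. They number more than $N/2$, so they lie in $\Gamma$.

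Designate $k_0$ disjoint refuges in each tile of $H$. Two designated refuges in equal or adjacent tiles are joined by a walk $x_0,x_1,\dots$ of at most $m=O(\ell)$ spreaders, which begins with one central pair and ends with the other. If $x_i,x_{i+1}$ play $A$ and $U>1-\delta$ at $x_{i+1},x_{i+2}$, then the latter two play $A$ next. So an *attempt* to carry real news along the walk takes at most $m$ steps and succeeds with probability at least $\delta^{2m}$.

By (P3), an occupied refuge stays occupied unless there is a *leak*, meaning $U\le3e^{\beta(3d-g)}$ at one of its central sites.

Let $R=m\lceil e^{\beta g/4}\rceil$ and fix $0\le t_0<R$. A tile is wet at level $i$ if one of its designated refuges is occupied at time $t_0+iR$. It is faulty at level $0$ if none is occupied initially, or if one leaks before time $t_0$. A tile $v$ is faulty at level $i\ge1$ if, during the preceding $R$ steps, either of the following happens:

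- Some designated refuge of $v$ or of a neighbor in $H$ leaks.
- For one of these refuges, all $\lceil e^{\beta g/4}\rceil$ successive attempts to reach the first refuge of $v$ fail.

The two rules preceding Lemma 3 hold. For $g\ge K\ell$, a fault at a positive level has probability at most

$$
30k_0Re^{\beta(3d-g)}+5k_0\exp\!\big(-\delta^{2m}e^{\beta g/4}\big)\le e^{-\beta g/2}.
$$

Different levels use different variables, and so do tiles at least five tiles apart. Faults at level $0$ are independent and have probability at most $\theta_0$. Hence Lemma 3(a) applies with $\theta=e^{-\beta g/162}\le\theta_0$, with $M\ge cN/\ell^2$, and with $I=\lceil\exp(c gN/\ell^2)\rceil$ for small $c$. A union bound over the $R$ values of $t_0$ proves the first claim.

While a refuge in $\Gamma$ is occupied, Lemma 2 gives real news a conditional probability at least $\delta^{10N}$ of fixating in the next $5N$ steps. If $g\ge K\ell^2$, then $\delta^{10N}\exp(cgN/\ell^2)/(5N)\to\infty$. This proves the second claim. ∎

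**Proof of Theorem 1.** Take $\ell=\lceil K_1p^{-3/2}\rceil$. A tile contains $\lfloor\ell/4\rfloor^2$ disjoint positions for a refuge, each realized independently with probability $p^3(1-p)^2$. A $*$-connected set of four fact-checkers occurs near the tile with probability $O(\ell^2p^4)=O(K_1^2p)$. Choosing $K_1$ large and then $p_0$ small makes a tile good with probability as close to one as we wish. Lemma 1 supplies $H$, and the Proposition gives both parts. ∎

**Proof of Theorem 3.** Take $\ell=\lfloor c\sqrt g\rfloor$ with $c$ small. Put $k_0$ well-separated refuges in the interior of each tile, and use no other fact-checkers. For large $g$ all tiles are good, and there are at most $3k_0N/\ell^2\le KN/g$ fact-checkers. The Proposition applies, and its proof shows that all spreaders are connected. ∎

## S3 Two Fact-checkers Cannot Shelter Real News

A set is *clean* if it contains no $A$ player. A site $x$ is *clear* if $Q(x,6)$ is clean.

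Fix an absolute constant $\ell_0\ge100$ such that, with probability at least $1-\theta_0$, a tile of side $\ell_0$ contains a $13\times13$ square whose coins all show $B$. Put $r=3\ell_0+30$. Call $x$ *crowded* if $Q(x,r)$ contains at least three fact-checkers. A site is crowded with probability $O(p^3)$.

**Lemma 4.** *Let $x$ be uncrowded. For any time $s$ and duration $\tau$ there is an event $E(x,s)$, determined by $U$ on $Q(x,r)\times[s,s+\tau)$, on which the following holds: if some site of $Q(x,3\ell_0)$ is clear at time $s$, then $x$ is clear at time $s+\tau$. For an absolute constant $K_2$ and every $g$, this event fails with probability at most*
$$K_2e^{-\tau/K_2}+K_2\tau e^{-2\beta d}.$$

*Proof.* Call an edge in $Q(x,r-1)$ *open* if both endpoints are unwatched spreaders. Two open edges are *linked* if they are perpendicular and share an endpoint. An open edge is *active* if its endpoints and their six other neighbors all play $B$.

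*Growth.* Suppose $U\le1-3e^{-2\beta d}$ throughout $Q(x,r)\times[s,s+\tau)$. By (P4), active edges stay active. If $yz$ is active and $yy'$ is linked to it, then $y'$ has the two $B$ neighbors $y$ and $z+(y'-y)$. By (P4) again, $yy'$ becomes active when $U\le1/4$ simultaneously at the other two neighbors of $y'$.

*Lanes.* A *lane* is a pair of adjacent rows, or adjacent columns, of $Q(x,r-1)$ consisting of unwatched spreaders. Each of the at most two fact-checkers spoils at most three rows. So any ten consecutive rows contain a lane, and the same holds for columns.

The edges within a lane are connected through links, and a horizontal lane shares edges with every vertical lane. All lane edges therefore lie in one class $\mathcal L$ of edges connected through links. If a site of $Q(x,3\ell_0)$ is clear, some lane edge next to it is active.

*Reaching a given spreader.* Let $u\in Q(x,7)$ be a spreader, and take $u$ as the origin. Consider the staircase

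$$
(1,0),\,(2,0),\,(2,1),\,(3,1),\,(3,2),\,\dots,\,(10,8)
$$

and its three rotations by right angles. Each staircase uses an edge of a lane. So if one of them consists of unwatched spreaders, then $u$ is adjacent to an endpoint of an edge in $\mathcal L$.

The sites on or adjacent to the first staircase lie in

$$
\{(a,b): b\ge0,\ 0\le a-b\le3\}\cup\{(1,-1),(2,-1)\}.
$$

Comparing this set with its rotations shows that a fact-checker can spoil two staircases only from one of the sites $(\pm1,\pm1)$, and can never spoil three. Thus all four are spoiled only if the two fact-checkers are opposite diagonal neighbors of $u$. At most one site $u$ is exceptional in this way, and its four neighbors are non-exceptional spreaders.

*Conclusion.* Once all of $\mathcal L$ is active, every non-exceptional spreader in $Q(x,7)$ plays $B$. By (P1), $x$ is clear from the next step on. Divide the first $\tau-1$ steps into $|\mathcal L|$ windows of equal length, discarding any remainder. Let $E(x,s)$ require the upper bound on $U$ above, and also that in every window each ordered linked pair receives its two values $U\le1/4$ at some step. Since $|\mathcal L|$ is bounded by an absolute constant, a union bound finishes the proof. ∎

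Fix $\tau\ge5$ and then $K_0$, both absolute, as follows. For $\beta d\ge K_0$ and all durations between $\tau$ and $2\tau$, the failure probability in Lemma 4 is to be at most a number $\varepsilon$ satisfying

$$
\varepsilon\le\frac1{10(2\tau+1)^2},\qquad (\ell_0+1)^2\varepsilon\le\theta_0^{(4r+1)^2}. \tag{1}
$$

We assume $\beta d\ge K_0$ from now on. The second inequality lets us apply Lemma 3 to failures of the events $E$, either site by site or tile by tile.

**Proof of Theorem 2(a).** Use tiles of side $\ell_0$. By Lemma 1, w.h.p. there is a connected family $H_B$ of $M$ tiles without crowded sites that covers all but $Kp^3N$ sites.

A tile is wet at level $0$ if it contains a clear site. It is faulty there if it has no $13\times13$ square of $B$ coins. At level $i\ge1$, it is wet if all its sites are clear at time $i\tau$. It is faulty there if $E(x,(i-1)\tau)$ fails for one of its sites $x$.

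Apply Lemma 3(a) with $\theta=\theta_0$ and $I=\lfloor2^{M/2}\rfloor$. W.h.p., at least $9/10$ of the tiles of $H_B$ are clean at every time $i\tau$ with $1\le i\le I$. Repeating the argument with a first interval of each length in $[\tau,2\tau)$ covers all times $\tau\le t\le e^{cN}$. For small $p$ we get $|A_t|\le N/8$ at these times, while $|\Gamma|\ge(1-Kp)N$. ∎

## S4 Fixation of Fake News

Observe the process at times $s+i\tau$, and let $X_i$ be the set of sites that are not clear. Lemma 4 and (P1) give two facts.

- **(D1)** An uncrowded site that is clear, or has a clear neighbor, lies in $X_{i+1}$ with conditional probability at most $\varepsilon$.
- **(D2)** A site $y$ can lie in $X_{i+1}$ only if $X_i$ meets $Q(y,\tau)$.

So, as in a biased voter model, $X_i$ shrinks on average in proportion to its boundary.

**Lemma 5.** *There is an absolute constant $L_*\ge2\ell_0$ with the following property. Let $L_*\le L\le n/100$ and $I\ge L^3$, and suppose $Q(x,3L)$ has no crowded site. From any starting state, the probability that both of the following occur is at most $e^{-cL}$:*

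- *$Q(x,2L)$ contains a clear site at each time $s+i\tau$ with $0\le i<I$.*
- *$Q(x,2L)$ is not clean at some time in $[s+I\tau,\,s+(I+1)\tau]$.*

*The same holds if the sites of $\Gamma$ outside $Q(x,4L)$ are held at $A$.*

*Proof.* Let $\Lambda=Q(x,3L)$, and give $y\in\Lambda$ the weight $w(y)=\exp(-\operatorname{dist}(y,Q(x,2L))/\tau)$. Put $Z_i=w(X_i\cap\Lambda)$. Let $Y_i$ be the set of sites of $X_i\cap\Lambda$ with a clear neighbor in $\Lambda$.

By (D2), a clear site $y$ with $Q(y,\tau)\subseteq\Lambda$ can enter $X_{i+1}$ only if $Y_i$ meets $Q(y,\tau)$. Weights on that square are within a factor $e$ of $w(y)$. The sites closer to the edge of $\Lambda$ have total weight at most $b=49L^2e^{1-L/\tau}$. By (D1) and (1),

$$
\mathbb E[Z_{i+1}\mid\text{past}]\le Z_i-\big(1-\varepsilon-\varepsilon e(2\tau+1)^2\big)w(Y_i)+b\le Z_i-\tfrac12w(Y_i)+b .
$$

Suppose $Q(x,2L)$ has a clear site and $Z_i>0$. Walk to the clear site from the heaviest site of $X_i\cap\Lambda$, along a path on which $w$ does not decrease. This path meets $Y_i$, so $w(Y_i)\ge Z_i/(49L^2)$.

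Let $\mathcal C$ be the first event in the statement. Iterating gives

$$
\mathbb E[Z_I\mathbf 1_{\mathcal C}]\le49L^2e^{-I/(98L^2)}+98L^2b .
$$

If $Z_I<1/e$, then $Q(x,2L+\tau)$ is clean, so $Q(x,2L)$ stays clean for $\tau$ more steps. Markov's inequality completes the proof. ∎

**Proof of Theorem 2(b).** We show that real news repeatedly shrinks to $O(p^3N)$ sites, and then apply Lemma 2. Keep $H_B$ and $I=\lfloor2^{M/2}\rfloor$ from Section S3, and let $\Omega_I$ be as in Lemma 3(b).

Let $L(x)$ be the largest integer $L\le1/p$ for which the tiles of $H_B$ cover $Q(x,4L)$, with $L(x)=0$ if there is none. Each value $L<\lfloor1/p\rfloor$ is taken by at most $K(L+1)^2p^3N$ sites.

Let $N\le i\le I$. Suppose $\Omega_I$ holds, $x\in A_{i\tau}$, and $L=L(x)\ge L_*$. Then one of the following occurs.

1. The square $Q(x,2L)$ had a clear site at each of the preceding $L^3$ levels, and yet $x\in A_{i\tau}$. By Lemma 5 this has conditional probability at most $e^{-cL}$.
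2. The event $D(v,\lfloor L/(2\ell_0)\rfloor,i')$ occurs at one of those levels $i'$, where $v$ is the tile of $x$. Indeed, if $Q(x,2L)$ has no clear site, then all tiles within that graph distance of $v$ are dry.

Let $W_i$ count the sites $x$ for which $L(x)<L_*$ or one of these two events occurs. Then $W_i$ is determined by time $i\tau$, and $|A_{i\tau}|\le W_i$ on $\Omega_I$. For large $N$, the events $D$ involved use only variables after time $(i-N)\tau$. Hence

$$
\mathbb E\big[W_i\mid\text{past at time }(i-N)\tau\big]\le Kp^3N+K\sum_xL(x)^3e^{-cL(x)}\le K_3p^3N .
$$

Divide $[0,I\tau]$ into epochs of $2N\tau$ steps. Call an epoch successful if $|A_{i\tau}|>W_i$ at its midpoint $i\tau$, or if fake news has fixated by its end. By Markov's inequality and Lemma 2, each epoch succeeds with conditional probability at least

$$
\tfrac12\big(\delta e^{-3\beta g}\big)^{20K_3p^3N}\ge\tfrac12e^{-K(1+g)p^3N}.
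$$

There are at least $e^{cN}$ epochs. If $(1+g)p^3$ is small enough, w.h.p. some epoch succeeds and $\Omega_I$ holds. Together these imply that fake news fixates. ∎

## S5 Rapid Extinction of Real News

Put $G=1+\lceil g\rceil$. For Theorem 2(c) we may assume that $G^2p^3$ is as small as we like, in terms of $\beta$ and $d$.

### S5.1 Emptying a Bounded Region

The cost of emptying a region is controlled by its number of crowded sites, whatever its area.

**Lemma 6.** *Let $\Sigma$ lie in a square of side $n/10$. Suppose at most $k$ crowded sites lie within distance $6$ of $\Sigma$, where $k\ge1$. Hold all spreaders outside $\Sigma$ at $B$. From any starting state, $\Sigma$ is clean after $K|\Sigma|$ steps with probability at least $e^{-KGk^2}$.*

*Proof.* By monotonicity, (D1) and (D2) remain valid. Let $Y_i$ be the set of sites of $X_i$ with a clear neighbor. Repeating the calculation of Lemma 5 with unit weights gives

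$$
\mathbb E\big[|X_{i+1}|\mid\text{past}\big]\le|X_i|-\tfrac12|Y_i|+k .
$$

Every row or column that meets $X_i$ also meets $Y_i$, so $|Y_i|\ge|X_i|^{1/2}$. The drift is therefore at most $-1$ while $|X_i|>(2k+2)^2$.

We have $|X_0|\le169|\Sigma|$. By optional stopping and Markov's inequality, with probability at least $1/2$ the number of $A$ players falls to at most $(2k+2)^2$ within $338\tau|\Sigma|$ steps. Now apply Lemma 2 and monotonicity. ∎

### S5.2 Scales and Bad Sites

Let $\lambda_0$ be a large integer depending only on $\beta$ and $d$. Put

$$
\lambda_{j+1}=\lambda_j^{12},\qquad L_j=G\lambda_j .
$$

We use only scales with $L_j\le n/100$. In an inductive step we write $\lambda=\lambda_j$, $L=L_j$ and $L'=L_{j+1}=\lambda^{11}L$.

A site $x$ is *$0$-bad* if $Q(x,4L_0)$ contains a crowded site. It is *$(j+1)$-bad* if either of the following holds.

- $Q(x,3L')$ contains $\lambda$ sites that are $j$-bad and at mutual distances greater than $14L$.
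- For some $y\in Q(x,3L')$, the square $Q(y,15L)$ contains more than $\lambda^2$ crowded sites.

Whether $x$ is $j$-bad depends only on the fact-checkers in $Q(x,5L_j)$. Let $b_j$ be the probability that a given square of radius $L_j$ contains a $j$-bad site. We claim that

$$
b_j\le\exp(-\lambda_j^{1/12}). \tag{2}
$$

For $j=0$ we have $b_0\le K\lambda_0^2G^2p^3$, so (2) holds when $G^2p^3$ is small.

For the inductive step, cover a square of radius $4L'$ by $16\lambda^{22}$ squares of radius $L$. Bad sites more than $14L$ apart lie in covering squares whose centers are more than $12L$ apart, and such squares are independent.

Next, suppose a square of radius $16L$ has more than $\lambda^2$ crowded sites. Then $h=\lceil\lambda^2/(4r+1)^2\rceil$ of them are more than $2r$ apart. This has probability at most $(KL^2p^3/h)^h\le(KG^2p^3)^h\le e^{-h}$. Therefore, for large $\lambda_0$,

$$
b_{j+1}\le(16\lambda^{22}b_j)^\lambda+16\lambda^{22}e^{-\lambda^2/(4r+1)^2}\le e^{-\lambda},
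$$

which proves (2).

### S5.3 Clean Squares Grow

Given a duration $T_j$, define an event $E_j(x,s)$ as follows. Start at time $s$ with $B$ on $Q(x,L_j)$ and $A$ on the rest of $\Gamma$. Hold the sites of $\Gamma$ outside $Q(x,4L_j)$ at $A$. The event is that $Q(x,2L_j)$ is clean throughout $[s+T_j,s+2T_j]$.

This event is decreasing in $U$ and is determined by $U$ on $Q(x,4L_j)\times[s,s+2T_j)$. By monotonicity, it gives the same conclusion for any process that follows the update rule in $Q(x,4L_j)$ and has $Q(x,L_j)$ clean at time $s$.

**Lemma 7.** *There are durations with $L_j^5\le T_j\le e^{L_j}$ such that, if $x$ is not $j$-bad, then $E_j(x,s)$ fails with probability at most $\exp(-G\lambda_j^{1/2})$.*

*Proof.* Take $T_0=\tau L_0^5$. Apply Lemma 3(a) to the grid $Q(x,L_0)$, with wet meaning clear, no faults at level $0$, and later faults given by Lemma 4. Except with probability $e^{-cL_0^2}$, this grid has a clear site at every level up to $2L_0^5$. Lemma 5, applied for $L_0^5\le I<2L_0^5$, then gives the case $j=0$.

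Now suppose $x$ is not $(j+1)$-bad. Write $T=T_j$, $T'=T_{j+1}$ and $\Lambda=Q(x,3L')$. We choose $T'$ in Step 4.

*Step 1: pockets.* The $j$-bad sites in $\Lambda$ are covered by fewer than $\lambda$ squares of radius $14L$ centered in $\Lambda$. Call $y\in\Lambda$ *free* if its row or its column misses all these squares. Free sites are not $j$-bad, and any two are joined by a path of free sites with at most $18L'$ steps. The other sites of $\Lambda$ lie in at most $\lambda^2$ squares of radius $14L$ centered in $\Lambda$. We call these squares *pockets*.

*Step 2: resets.* Round $i$ is the interval $[s+iT,s+(i+1)T]$. A free site $y$ is *wet* at index $i$ if $Q(y,L)$ is clean at time $s+iT$. The pair $(y,i)$ is a *fault* if $E_j(y,s+iT)$ fails. If $y$ is wet and has no fault at $i$, then $Q(y,2L)$ is clean throughout round $i+1$. In particular, $y$ and its free neighbors are wet at $i+1$.

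Put
$$h=20L',\qquad m=\lfloor\lambda^9/100\rfloor,\qquad W=4mh .$$
Call two faults *separated* if their indices differ by at least two or their sites are more than $8L$ apart. Pairwise separated faults use disjoint variables. Let $\mathcal E$ be the event that no window of $W$ consecutive indices, starting at or before $2T'/T$, contains $m$ pairwise separated faults.

On $\mathcal E$, the faults in each such window occupy fewer than $3m$ indices, and their sites are covered by $m$ squares of radius $8L$. So any $3mh$ consecutive indices contain $h$ consecutive indices without a fault. Call such a run *calm*, and call its last index a *reset*.

If some free site is wet when a calm run begins, wetness reaches all free sites within $18L'$ rounds. Then

$$
\text{every }Q(y,2L)\text{ with }y\text{ free is clean throughout the reset round.} \tag{3}
$$

At index $0$, a free row segment of length $L'$ is wet. Since $17Lm<L'$, one of its sites has no fault in the first window, and so stays wet until the first reset. The same argument applies from each reset to the next. Thus on $\mathcal E$ some free site is always wet, and (3) holds at every reset.

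*Step 3: confinement.* Assume $\mathcal E$. At a reset, every $A$ player in $\Lambda$ is in a pocket. Between consecutive resets, a free site without a fault stays clean. So every $A$ player in $\Lambda$ is then in a pocket or in one of $m$ squares of radius $8L$.

By (P1), each $A$ player has a backward chain of $A$ ancestors that moves at most one site per step. Consider a portion of such a chain that stays in $\Lambda$ and comes after the first reset. Between consecutive resets its diameter is at most $29L\lambda^2+17Lm\le18Lm$. At every reset it lies in one of at most $\lambda^2$ pockets. Its total diameter is therefore at most

$$
(\lambda^2+1)(18Lm+29L)\le20\lambda^2Lm\le L'/5. \tag{4}
$$

*Step 4: emptying the pockets.* Let $\Sigma$ be the union of the $*$-components of non-free sites of $\Lambda$ that meet $Q(x,5L'/2)$. Each component has diameter at most $29L\lambda^2<L'/4$, so all sites at distance one from $\Sigma$ are free.

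By (3), during a reset round no site outside $\Sigma$ and within distance two of it plays $A$. An update depends only on sites within distance two. So during that round the process on $\Sigma$ evolves as in Lemma 6.

At most $\lambda^4$ crowded sites lie within distance $6$ of $\Sigma$, and $K|\Sigma|\le K\lambda^2(29L)^2\le T$. Consider the process of Lemma 6, started from $A$ on all of $\Sigma\cap\Gamma$ at the beginning of a given round. It empties during that round with probability at least $\rho=e^{-KG\lambda^8}$.

A given run of $h$ indices is calm with probability at least $1-h(6L'+1)^2e^{-G\lambda^{1/2}}\ge1/2$. Calmness and emptying are both decreasing events in the independent variables $U$, so they are positively correlated by Harris's inequality [16]. Hence, with probability at least $\rho/2$, the run is calm and the emptying event occurs in its last round.

Runs separated by one unused index are independent. Set

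$$
T'=T(h+1)\lceil2L'^5/\rho\rceil .
$$

Except with probability $e^{-L'^5}$, a run with both properties is completed by time $s+T'$. On $\mathcal E$, the square $Q(x,5L'/2)$ is clean at the end of that run. A later $A$ player in $Q(x,2L')$ would have a portion of its ancestral chain inside $\Lambda$ with diameter at least $L'/2$. Up to time $s+2T'$, this contradicts (4).

*Step 5: the failure probability.* We conclude that $E_{j+1}(x,s)$ fails with probability at most

$$
e^{-L'^5}+\Big(\frac{2T'}{T}+1\Big)\Big(W(6L'+1)^2e^{-G\lambda^{1/2}}\Big)^m
\le e^{-L'^5}+\exp\!\Big(KG\lambda^8-\frac{G\lambda^{19/2}}{400}\Big).
$$

For large $\lambda_0$, uniformly in $G\ge1$, this is at most $e^{-G\lambda^6}=\exp(-G\lambda_{j+1}^{1/2})$. Finally, $L'^5\le T'\le e^{L+KG\lambda^8}\le e^{L'}$. ∎

### S5.4 Proof of Theorem 2(c)

Let $J$ be the least index with $\lambda_J\ge(\log N)^{24}$. For large $N$ we have $L_J\le G(\log N)^{288}$. By (2), w.h.p. no site is $J$-bad.

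Fix an index $i$. W.h.p. there is a site $x$ such that all coins in $Q(x,L_i)$ show $B$. Choose $x$ using only the coins, so that it is independent of the fact-checkers and of $U$.

Take $j=i,\dots,J-1$ in turn. Suppose $Q(x,L_{j+1})$ has no $j$-bad site, and none of its sites has a failure of $E_j$ during $2L_{j+1}$ successive rounds of length $T_j$. As in Step 2, a clean $Q(x,L_j)$ then grows into a clean $Q(x,L_{j+1})$. By (2) and Lemma 7, the probability that one of these stages fails is at most

$$
\eta_i=\sum_{j\ge i}\Big(\lambda_j^{22}e^{-\lambda_j^{1/12}}+18L_{j+1}^3e^{-G\lambda_j^{1/2}}\Big).
$$

Once $Q(x,L_J)$ is clean, run $N$ rounds of length $T_J$. The probability that any event $E_J$ fails in these rounds is at most $N^2e^{-(\log N)^{12}}\to0$. If none fails, the whole lattice becomes clean.

The total time is at most $(N+2JL_J)e^{L_J}\le\exp((\log N)^{300})$ for large $N$. The failure probability has limit superior at most $\eta_i$ for every fixed $i$, and $\eta_i\to0$ as $i\to\infty$. ∎
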